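# The Price of Acceleration in Gradient Unrolling for Large-Scale Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient unrolling differentiates through an inner solver, so that solver should be fast and should have a small derivative. We determine how far these two demands are compatible. We consider smooth strongly convex inner problems with condition number $\kappa$ and no prescribed bound on third derivatives. We allow every first-order solver with continuously differentiable update rules, including nonlinear, adaptive and randomized ones. Let $V\ge1$ bound the second moment of the unrolled meta gradient, for a unit linear meta objective and a Gaussian meta parameter. For large $\kappa$ and small $\varepsilon$, the least depth that achieves accuracy $\varepsilon$ and second moment $V$ in every dimension is

$$\Theta\left(\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa\log^2(1/\varepsilon)}{\log(V/\varepsilon)}\right).$$

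Gradient descent is therefore optimal among solvers with bounded meta gradients, and the accelerated rate forces exponentially large meta gradients in high dimension. In a fixed dimension $N$, we show that every accurate solver of depth $T\ge\sqrt\kappa$ has $V=\Omega(\min\{e^{c\kappa/T},\,N/(T\log^3N)\})$. Up to logarithms, the second term is the variance factor of a forward gradient with $T$ directions. At fixed accuracy, we construct solvers that match the first term up to the constant in the exponent, and the second up to a factor $\sqrt\kappa$ and logarithms.

## 1 Introduction

A bi-level problem has the form

$$\min_\phi\ f(\theta^*(\phi),\phi)\qquad\text{s.t.}\quad\theta^*(\phi)=\arg\min_\theta g(\theta,\phi),\tag{1}$$

where $\phi\in\mathbb R^N$ is the meta parameter and $\theta$ is the inner parameter. Hyperparameter tuning, data condensation and meta learning are examples. *Gradient unrolling* (GU) replaces $\theta^*$ by the output $\theta_T$ of $T$ steps of an inner solver and differentiates the result [2, 3].

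The cost of GU grows with $T$, so one would like to unroll the fastest available solver. However, unrolled derivatives can explode [2, 4], and training procedures are now modified by hand to prevent this [5]. Shen et al. [1] analyze their method $\text{(FG)}^2\text{U}$ for general inner optimizers, and their guarantee contains two large factors. One is a Lipschitz bound for $\theta_T$ that is exponential in $T$. The other is the variance factor $(N-1)/b$ for $b$ random directions. One might hope to remove the first with a better inner optimizer and the second with exact differentiation.

In this paper, we show that a solver substantially faster than gradient descent must pay a factor of one of these two kinds. This holds even when the inner problem is strongly convex and the differentiation is exact. The result covers all first-order solvers with $C^1$ update rules, on the usual class of smooth strongly convex problems, in which third derivatives are unrestricted. In the dimension-free setting we determine the tradeoff up to absolute constants.

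| Solver | Depth $T$ | Second moment of the meta gradient |
|---|---|---|
| Gradient descent | $O(\kappa)$ | $\le1$ |
| Nesterov's method | $O(\sqrt\kappa)$ | $e^{O(\sqrt\kappa)}$ |
| Block momentum (Algorithm 1) | $\ge C\sqrt\kappa$ | $e^{O(\kappa/T)}$ |
| Anchored averaging (Algorithm 2) | $\ge C\sqrt\kappa\log^2N$ | $O(1+N\sqrt\kappa\log N/T)$ |
| **Every $C^1$ first-order solver** | $\ge\sqrt\kappa$ | $\Omega(\min\{e^{c\kappa/T},\,N/(T\log^3N)\})$ |

*Table 1: The results at a fixed small accuracy, in the setting of Section 3.*

Section 2 reviews GU and earlier work. Section 3 states the results and their consequences. The appendices contain the algorithms, the sources of the techniques, and the proofs.

## 2 Background

**Gradient Unrolling.** Write $h(\phi)=f(\theta_T(\phi),\phi)$ and $Z=d\theta_T/d\phi$. The unrolled meta gradient is $\nabla h=(\partial_\theta f)Z+\partial_\phi f$. Forward and reverse GU compute this same vector at different costs in time and memory [3]. For a linear meta objective $f=\langle d,\theta\rangle$, it equals $d^\top Z$.

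**Forward Gradient.** The method of [1] estimates $\nabla h$ from $b$ directional derivatives along Rademacher directions, following [6]. The estimate is unbiased, and its second moment is $(1+(N-1)/b)\|\nabla h\|^2$. By Jensen's inequality, no unbiased estimate has second moment below $\|\nabla h\|^2$. A lower bound on $\nabla h$ thus applies to all these methods.

**Weakness (GU): Instability of Fast Solvers.** Gradient descent needs $O(\kappa\log(1/\varepsilon))$ steps, while the optimal number is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [7, 8]. Unrolled derivatives are known to converge for contractions with Lipschitz derivatives [12], and asymptotically for the heavy-ball method [13]. Their error can grow before it decays [14, 15].

The closest result to ours is due to Attia and Koren [9], who show that Nesterov's method is exponentially unstable on some smooth convex functions. Their result concerns that particular method, and leaves open whether another fast solver has a small derivative. For a different notion, uniform stability under replacement of one training example, nearly optimal stable solvers do exist [10]. The general tradeoff between that notion and speed is only polynomial [11].

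## 3 The Tradeoff between Depth and Stability

Throughout, $c,C$ denote positive absolute constants that may change between occurrences, and logarithms are natural. We assume $N\ge2$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, for suitable absolute constants $\kappa_0,\varepsilon_0$. We take $\theta\in\mathbb R^N$. The upper bounds hold for any inner dimension.

**Assumption 3.1 (Inner problems).** The function $g$ is $C^\infty$ and satisfies

$$I\preceq\nabla^2_{\theta\theta}g\preceq\kappa I,\qquad\|\nabla^2_{\theta\phi}g\|_{\rm op}\le1,\qquad\|\nabla_\theta g(0,0)\|\le1.$$

It follows that $\theta^*$ is 1-Lipschitz and that $\|\theta^*(\phi)\|\le\|\nabla_\theta g(0,\phi)\|\le1+\|\phi\|$.

**Assumption 3.2 (Solvers).** A solver of depth $T$ receives $\phi$ and an independent random seed $\omega$. It makes $T$ queries and outputs $\theta_T$. A query is any pair $(\theta,\phi')$, and the reply is the value and gradient of $g$ there. For each seed, every query and the output are $C^1$ functions of $\phi$ and the earlier replies. These functions depend measurably on the seed.

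The solver may depend on $N,\kappa,\varepsilon$ and may use unlimited memory and computation. The definition includes all step-size and momentum schedules, adaptive and quasi-Newton rules with smooth safeguards, and learned optimizers with smooth activations.

Draw $\phi\sim\mathcal N(0,I_N)$. We call a solver **$\varepsilon$-accurate** and **$V$-stable**, respectively, if

$$\mathbb E\|\theta_T-\theta^*(\phi)\|^2\le\varepsilon^2N,\qquad\qquad\mathbb E\|d^\top Z\|^2\le V,\tag{2}$$

for every $g$ in Assumption 3.1 and every unit vector $d$. The expectations are over $\phi$ and $\omega$, so the problem is fixed before either is drawn. The exact solution map satisfies the second condition with $V=1$.

### 3.1 Optimal Depth

Let $T^*(\kappa,\varepsilon,V)$ be the least $T$ such that an $\varepsilon$-accurate, $V$-stable solver of depth $T$ exists in every dimension.

**Theorem 3.3 (Optimal depth).** Under Assumptions 3.1 and 3.2, for every $V\ge1$,

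$$T^*(\kappa,\varepsilon,V)=\Theta\left(\sqrt\kappa\,\log\frac1\varepsilon+\frac{\kappa\log^2(1/\varepsilon)}{\log(V/\varepsilon)}\right),$$

with absolute implied constants. The upper bound is attained by gradient descent or Algorithm 1, with $\|Z\|_{\rm op}^2\le V$ at every $\phi$.

If $V$ is polynomial in $1/\varepsilon$, no solver improves on gradient descent by more than a constant factor. At the accelerated depth $O(\sqrt\kappa\log(1/\varepsilon))$, a dimension-free bound must have $V\ge\varepsilon^{-\Omega(\sqrt\kappa)}$.

### 3.2 Fixed Dimension

In a fixed dimension there is a second way to pay for acceleration.

**Theorem 3.4 (Lower bound in dimension $N$).** Under Assumptions 3.1 and 3.2, every $\varepsilon$-accurate, $V$-stable solver of depth $T\ge\sqrt\kappa$ satisfies

$$V\ge c\min\left\{e^{c\kappa/T},\ \frac{N}{T\log^3N}\right\}.$$

For $\sqrt\kappa\le T\le c\kappa/\log N$, the minimum is its second term. In the worst case, exact differentiation of such a solver is then as noisy as a forward gradient with $T$ directions, up to logarithms. The next theorem shows that the dependence on $N$ cannot be removed.

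**Theorem 3.5 (Acceleration at forward-gradient noise).** Under Assumption 3.1, for every integer $b\ge C\log(N/\varepsilon)$, Algorithm 2 satisfies Assumption 3.2, has depth $O(b\sqrt\kappa\log(N/\varepsilon))$, and is $\varepsilon$-accurate and $C(1+N/b)$-stable.

**Remark 3.6.** The lower bounds use accuracy only on quadratics. They use stability only on quadratics and on perturbations of quadratics that are arbitrarily small in the $C^1$ norm.

**Idea of the lower bounds.** A solver sees gradients, but its derivative also involves the Hessians at its queries. A fine oscillation added to $g$ randomizes these Hessians while barely changing the run. Stability under such oscillations bounds the solver's response to the curvature $z$ of an unexplored direction, even for complex $z$. On the other hand, unless $V$ is nearly $N/T$, accuracy forces the average response to approximate $1/z$. A polynomial cannot meet both conditions when $T\log V$ is much smaller than $\kappa$.

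### 3.3 Practical Considerations

**Choice of Solver.** Algorithm 1 applies momentum once per block of gradient steps. With $s$ blocks it guarantees $\|Z\|_{\rm op}\le3^s$, regardless of the block length. It stores a constant number of vectors, so it can be used in $\text{(FG)}^2\text{U}$ with constant memory per direction.

**Accuracy Does Not Imply Regularity.** Appendix C.3 of [1] suggests that, under strong convexity, the regularity of $\theta^*$ passes to an accurate $\theta_T$. By Theorem 3.3, a uniform bound on the derivative of $\theta_T$ requires the depth of gradient descent. Moreover, the true meta gradient has norm at most 1. An unrolled meta gradient with second moment $v$ therefore has root-mean-square error at least $\sqrt v-1$.

## 4 Conclusion

We determined the dimension-free tradeoff between depth, accuracy and meta-gradient size for $C^1$ first-order solvers on smooth strongly convex problems. In this setting, exploding meta gradients are an unavoidable cost of acceleration. In a fixed dimension, the exponential cost can be exchanged for one linear in $N$, as with forward gradients.

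**Limitations and future works.** The hard problems have large third derivatives, chosen after the solver. The lower bounds therefore do not cover a class with a prescribed Hessian Lipschitz constant. They also do not cover discontinuous update rules, or estimators that are not derivatives of the solver, such as truncated or implicit differentiation. Finally, the dimension terms in Theorems 3.4 and 3.5 differ by a factor $\sqrt\kappa$ and logarithms. We have not closed this gap.

## A Algorithms

**Algorithm 1: Block momentum.** The inputs are a block length $m$ and a number of blocks $s$.

1. Set $\tau=\sqrt{1-(1-1/\kappa)^m}$ and $x_{-1}=x_0=0$.
2. For $k=0,\dots,s-1$, set $y_k=x_k+\frac{1-\tau}{1+\tau}(x_k-x_{k-1})$. Obtain $x_{k+1}$ from $y_k$ by $m$ gradient steps on $g(\cdot,\phi)$ with step size $1/\kappa$.
3. Return $x_s$.

**Algorithm 2: Anchored averaging.** The inputs are an integer $b$ and a width $\delta\in(0,1)$. Let $\varrho$ be the density of $\mathcal N(0,\delta^2I_N)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put $b_0=e^{-4}b/2$. Fix a smooth $D$ with $0\le D'\le1$, with $D(x)\ge\max\{x,b_0/2\}$, and with $D(x)=x$ for $x\ge b_0$.

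1. For each $i=1,\dots,b$, the seed contains an independent Poisson process of unit intensity on $\mathbb R^N\times(0,\infty)$. Give its point $(a,e)$ the *level* $t_a(\phi)=e/\varrho(a-\phi)$.
2. Summing over the points of the $i$-th process, define a weight and an anchor by
$$w_i=\sum_a\chi(t_a-1)\prod_{a'\ne a}\bigl(1-\chi(t_{a'}-3)\bigr),\qquad\phi_i=\sum_a\chi(t_a-2)\,a.$$
3. Let $S_i$ be the output of Algorithm 1 on $g(\cdot,\phi_i)$, with $m=1$ and $s=\lceil\sqrt\kappa\log(2N/\delta^2)\rceil$.
4. Return $\sum_iw_iS_i/D(W)$, where $W=\sum_iw_i$.

## B Extended Discussion of the Techniques

**Upper Bounds.** Outer momentum around an unaccelerated inner loop is a known device [20, 21]. The convergence part of Lemma C.1 is the standard proof for strongly convex FISTA [22], applied to a whole block. Algorithm 2 uses ideas from random partitions of unity [23] and the Poisson functional representation [24].

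**Lower Bounds.** Choosing the curvature along a trajectory to destabilize Nesterov's method appears in [9]. A related obstruction is that acceleration fails under secant-type conditions alone [16]. The form of our tradeoff parallels the tradeoffs between degree and coefficient size in [17]. The interpolation nodes in Lemma C.6 are adapted from Špalek's dual polynomial for OR [18]. Hiding eigenvectors by rotational invariance is standard; see, for example, [19]. The new part is the passage from an arbitrary nonlinear solver to a single scalar polynomial, in Lemmas C.2–C.5.

**Standard Facts.** We use three facts about a standard Gaussian vector $y$.

- *Stein's identity.* If $F$ is $C^1$, and $F$ and $\nabla F$ are square integrable, then $\mathbb E\,\partial_iF=\mathbb E\,y_iF$.
- *Concentration.* If $F$ is $L$-Lipschitz, then $\|F-\mathbb EF\|_{L^4}\le CL$.
- *Hypercontractivity* [25]. If $F$ is a polynomial of degree at most 2 and $p\ge2$, then $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$.

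## C Proofs of Theoretical Results

### C.1 Proof of the Upper Bound in Theorem 3.3

**Lemma C.1.** Gradient descent from 0 with step size $1/\kappa$ has $\|Z\|_{\rm op}\le1$. Algorithm 1 satisfies

$$\|Z\|_{\rm op}\le3^s,\qquad\|x_s-\theta^*\|^2\le2(1-\tau)^s(1+\|\phi\|)^2.$$

*Proof.* Put $q=1-1/\kappa$. A gradient step takes a Jacobian of norm $z$ to one of norm at most $qz+1/\kappa\le\max\{z,1\}$. An extrapolation at most triples the largest norm so far. This proves both Jacobian bounds.

Suppress $\phi$. By smoothness and strong convexity, a gradient step $x\mapsto x^+$ satisfies, for every $z$,

$$g(x^+)-g(z)\le\tfrac\kappa2\left(q\|x-z\|^2-\|x^+-z\|^2\right).$$

Multiply the inequality for the $i$-th step of a block by $q^{m-i}$ and sum. The weights add to $\kappa\tau^2$, and $g$ decreases within the block. Hence

$$g(x_{k+1})-g(z)\le\frac{(1-\tau^2)\|y_k-z\|^2-\|x_{k+1}-z\|^2}{2\tau^2}.\tag{3}$$

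Take $z=(1-\tau)x_k+\tau\theta^*$. Set $a_k=x_k-\theta^*$ and $v_k=a_{k-1}+(x_k-x_{k-1})/\tau$. Then

$$x_{k+1}-z=\tau v_{k+1},\qquad y_k-z=\tau\,\frac{v_k+\tau a_k}{1+\tau}.$$

Convexity of the squared norm gives $\|y_k-z\|^2\le\tau^2(\|v_k\|^2+\tau\|a_k\|^2)/(1+\tau)$. Strong convexity gives

$$g(z)\le(1-\tau)g(x_k)+\tau g(\theta^*)-\tfrac12\tau(1-\tau)\|a_k\|^2.$$

Substituting these in (3) shows that $g(x_k)-g(\theta^*)+\frac12\|v_k\|^2$ contracts by the factor $1-\tau$ in each block. This quantity is initially at most $\|\nabla g(0)\|^2$, and it is always at least $\frac12\|a_k\|^2$. ∎

Put $\Lambda=\log(1/\varepsilon)$ and $s=\min\{\lfloor\log_9V\rfloor,\lceil6\sqrt\kappa\Lambda\rceil\}$. Note that $\mathbb E(1+\|\phi\|)^2\le4N$.

If $s<6\Lambda$, then $\log V=O(\Lambda)$, and $\lceil\kappa\log(2/\varepsilon)\rceil$ steps of gradient descent give the bound.

Otherwise take $m=\lceil18\kappa\Lambda^2/s^2\rceil\le\kappa$. Then $\tau^2\ge m/(2\kappa)$, so $s\tau\ge3\Lambda$. For $\varepsilon\le1/8$, Algorithm 1 is $\varepsilon$-accurate and has $\|Z\|^2_{\rm op}\le V$. Its depth is $ms\le s+18\kappa\Lambda^2/s$. Since $\log V\ge\Lambda$ in this case, the bound follows. ∎

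### C.2 Consequences of Stability

In Sections C.2–C.4, fix an $\varepsilon$-accurate, $V$-stable solver of depth $T\ge1$. We use only problems of the form

$$g(\theta,\phi)=\gamma(\theta)-\langle\phi,\theta\rangle.$$

On these problems we may regard the reply to a query $\theta_t$ as $(\gamma(\theta_t),\nabla\gamma(\theta_t))$, because the actual reply is a smooth function of this pair and the query. Summing (2) over a basis shows that every fixed orthogonal projector $\Pi$ satisfies

$$\mathbb E\|\Pi Z\|_F^2\le V\operatorname{rank}\Pi.\tag{4}$$

The Jacobians of the queries $\theta_0,\dots,\theta_{T-1}$ and of the output obey the chain rule

$$Z_t=B_t+\sum_{s<t}(A_{ts}+K_{ts}H_s)Z_s,\qquad H_s=\nabla^2\gamma(\theta_s).\tag{5}$$

Here $A_{ts}$ accounts for the value reply and $K_{ts}$ for the gradient reply. The matrices $A_{ts},B_t,K_{ts}$ depend only on $\phi$, $\omega$ and the replies, and they are continuous in the replies.

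Keeping these matrices fixed, write $Z[(H_s)_s]$ for the value of $Z_T$ in (5) when the $H_s$ are arbitrary complex matrices. Write $Z[H]$ when they all equal $H$.

For the rest of this subsection, fix a symmetric $H$ with spectrum in $[2,r]$, where $r\le\kappa/4$ is an eigenvalue. Let $E$ be its eigenspace for $r$, with dimension $m$ and projector $\Pi$. Put $\gamma_0(\theta)=\frac12\theta^\top H\theta$.

We first add a small random perturbation, to deal with repeated queries. Consider each ball with rational center and radius, together with each of the $N$ coordinate functions and the constant 1. Choose a smooth function that agrees with the given function on the ball and vanishes outside the doubled ball. List these functions as $\zeta_1,\zeta_2,\dots$, rescaled so that the derivatives of $\zeta_i$ of orders $0,\dots,i+2$ have norm at most $2^{-i}$. For $0<\eta\le1/4$, set

$$\gamma_\eta=\gamma_0+\eta\sum_i\alpha_i\zeta_i,$$

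where the $\alpha_i$ are independent and uniform on $[-1,1]$.

In the run on $\gamma_\eta$, let $x_1,\dots,x_q$ be the distinct query points in order of first appearance. Write $\theta_t=x_{a(t)}$ for $t<T$, and put $a(T)=q+1$. Let $H_t=\nabla^2\gamma_\eta(\theta_t)$. A *path* of order $|\pi|=k$ is a sequence $\pi=(0=a_0<a_1<\dots<a_{k+1}=q+1)$.

**Lemma C.2.** Almost surely there are matrices $G_{a',a}$, for $0\le a<a'\le q+1$, with the following properties.

(i) Change $\phi$ by $e_0$, and add a vector $e_{a(s)}$ to each gradient reply $s$. To first order, every $\theta_t$ changes by $\sum_{a<a(t)}G_{a(t),a}e_a$.

(ii) For all complex matrices $\Delta_1,\dots,\Delta_q$,

$$Z[(H_t+\Delta_{a(t)})_t]=\sum_\pi G_{a_{k+1},a_k}\Delta_{a_k}G_{a_k,a_{k-1}}\cdots\Delta_{a_1}G_{a_1,a_0}.\tag{6}$$

*Proof.* A $C^1$ function of one real variable has at most countably many zeros at which its derivative is nonzero. By Fubini's theorem, the following therefore holds almost surely: whenever $\theta_s=\theta_t$, their partial derivatives in every $\alpha_i$ and every coordinate of $\phi$ agree.

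The derivative in $\alpha_i$ is the response to adding $\eta(\zeta_i,\nabla\zeta_i)$ to the replies. Finite linear combinations of the $\zeta_i$ realize arbitrary gradients and zero values at $x_1,\dots,x_q$. So coinciding queries have the same response to the changes in (i). The first query at $x_{a'}$ can respond only to those $e_a$ with $a<a'$. This proves (i).

For (ii), define recursively $X_{a'}=G_{a',0}+\sum_{1\le a<a'}G_{a',a}\Delta_aX_a$. In (5), replace each term $H_sZ_s$ by $H_sZ_s+\Delta_{a(s)}X_{a(s)}$. By (i) and linearity, the solution is $Z_t=X_{a(t)}$. It therefore also solves (5) with the Hessians $H_s+\Delta_{a(s)}$. Expanding $X_{q+1}$ gives (6). ∎

Define

$$w(\pi)=\prod_{i=0}^{|\pi|}\frac{\|\Pi G_{a_{i+1},a_i}\Pi\|_F^2}{m},\qquad\mathcal S=\sum_\pi\left(\frac{r\kappa}{48}\right)^{|\pi|}w(\pi).$$

**Lemma C.3.** We have $\mathbb E\,\mathcal S\le V$.

*Proof.* **Random Hessians.** A mean-zero step function with values $-r/4$ and $\kappa/2$ has second moment $r\kappa/8$. By mollifying it and integrating twice, we obtain a smooth 1-periodic $\psi$ with

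$$-r/4\le\psi''\le\kappa/2,\qquad\sigma^2:=\int_0^1(\psi'')^2\ge r\kappa/16.$$

Let $\Delta=\sum_{i=1}^m\psi''(s_i)v_iv_i^\top$. Here $(v_i)$ is a uniformly random orthonormal basis of $E$, and the phases $s_i$ are independent and uniform on $[0,1]$. Then $\mathbb E\Delta=0$.

For a uniform unit vector $v\in E$ and positive semidefinite $P,Q$ on $E$,

$$\mathbb E(v^\top Pv)(v^\top Qv)=\frac{\operatorname{tr}P\operatorname{tr}Q+2\operatorname{tr}PQ}{m(m+2)}\ge\frac{\operatorname{tr}P\operatorname{tr}Q}{3m^2}.$$

Consequently, for all real matrices $A,B$,

$$\mathbb E\|A\Delta B\|_F^2\ge\frac{\sigma^2}{3m}\|A\Pi\|_F^2\|\Pi B\|_F^2.$$

Insert independent copies of $\Delta$ in (6). Different paths are orthogonal in $L^2$, since some $\Delta_a$ occurs in exactly one of them. Applying the last inequality once for each factor $\Delta_a$ gives

$$\mathbb E_\Delta\bigl\|\Pi Z[(H_t+\Delta_{a(t)})_t]\bigr\|_F^2\ge m\,\mathcal S.\tag{7}$$

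**A problem that produces these Hessians.** Tile $\mathbb R^N$ by cubes of small side $\rho$, with a uniformly random shift. The *core* of a cube consists of its points at distance greater than $\rho^2$ from its boundary. Let $\chi_Q\in[0,1]$ be translates of one smooth cutoff, compactly supported inside the cube $Q$ and equal to 1 on its core. With independent bases and phases for different cubes, put

$$\xi(\theta)=\delta^2\sum_Q\chi_Q(\theta)\sum_{i=1}^m\psi\bigl(\langle v_{Q,i},\theta\rangle/\delta+s_{Q,i}\bigr).$$

For fixed $\rho$, we have uniformly $\xi=O(\delta^2)$ and $\nabla\xi=O(\delta)$. Up to an error $O(\delta)$, the matrix $\nabla^2\xi$ is supported on $E$ with spectrum in $[-r/4,\kappa/2]$. Up to the same error, $H+\nabla^2\xi$ has spectrum in $[3/2,3\kappa/4]$. Thus $\gamma_\eta+\xi$ satisfies Assumption 3.1 for all small $\delta$. It is independent of $(\phi,\omega)$, so (4) applies to it.

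Fix $\phi$, $\omega$, $(\alpha_i)$ and the shift. Suppose that Lemma C.2 holds and that $x_1,\dots,x_q$ lie in the cores of different cubes. As $\delta\to0$, the run on $\gamma_\eta+\xi$ stays within $O(\delta)$ of the run on $\gamma_\eta$, uniformly in the bases and phases. In particular, it visits the same cores.

The first query in each cube depends only on the bases and phases of earlier cubes. The values $\Delta_1,\dots,\Delta_q$ of $\nabla^2\xi$ at these first queries are therefore independent copies of $\Delta$.

Every later query in a cube lies within $o(\delta)$ of the first one. To see this, suppose it holds before time $t$. The map $\nabla\xi$ is $O(1)$-Lipschitz and $\xi=O(\delta^2)$. Up to $o(\delta)$, the additions to the earlier replies thus have the form in Lemma C.2(i), with $e_a=O(\delta)$. That lemma and differentiability show that query $t$ and the first query in its cube have the same displacement, up to $o(\delta)$.

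Since $\nabla^2\xi$ is $O(1/\delta)$-Lipschitz, its value at query $t$ is $\Delta_{a(t)}+o(1)$. By continuity of the coefficients in (5), the actual Jacobian is

$$Z[(H_t+\Delta_{a(t)})_t]+o(1),$$

uniformly in the bases and phases.

Now (4), (7) and Fatou's lemma give $\mathbb E[\mathcal S\mathbf 1_{\mathcal E_\rho}]\le V$, where $\mathcal E_\rho$ is the event that the $x_a$ lie in different cores. Given the run on $\gamma_\eta$, the probability of $\mathcal E_\rho$ tends to 1 as $\rho\to0$. A second use of Fatou's lemma completes the proof. ∎

The next lemma bounds the response to a complex curvature, in a direction that may be chosen after the run.

**Lemma C.4.** Let $U\subset E$ be a subspace of dimension $m'=m-T$ that depends measurably on $(\phi,\omega)$. Let $u$ be a uniform unit vector in $U$. Using the coefficients of the run on $\gamma_0$, define

$$p(z)=u^\top Z[H+(z-r)uu^\top]u.$$

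For $z\in\mathbb C$, put $x=48T|z-r|^2/(r\kappa)$. If $m'\ge2000T(1+x)$, then $\mathbb E|p(z)|^2\le9e^{8x}V$.

*Proof.* Write $u=y/\|y\|$, with $y$ standard Gaussian in $U$. For a real matrix $G$, the variable $y^\top Gy$ has mean at most $\sqrt{m'}\|\Pi G\Pi\|_F$ in absolute value, and variance at most $2\|\Pi G\Pi\|_F^2$. Also, $\|y\|$ is independent of $u$, and $\mathbb E\|y\|^{2\nu}\ge(m')^\nu$. For $\nu\ge2$, hypercontractivity therefore gives

$$\|u^\top Gu\|_{L^\nu}\le\frac{\sqrt{m'}+\sqrt2\,\nu}{m'}\,\|\Pi G\Pi\|_F.$$

Take $\nu=2(k+1)$ and use Hölder's inequality and $m'\ge m/2$. Every path of order $k$ then satisfies

$$\mathbb E_u\prod_{i=0}^k(u^\top G_{a_{i+1},a_i}u)^2\le M_k\,w(\pi),\qquad M_k=\left(4+\frac{32(k+1)^2}{m'}\right)^{k+1}.$$

Define $p_\eta(z)=u^\top Z[(H_t+(z-r)uu^\top)_t]u$ from the run on $\gamma_\eta$, with the same $u$. By (6),

$$p_\eta(z)=\sum_\pi(z-r)^{|\pi|}\prod_{i=0}^{|\pi|}u^\top G_{a_{i+1},a_i}u.$$

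There are at most $T^k/k!$ paths of order $k$. The Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E_u|p_\eta(z)|^2\le\mathcal S\sum_{k=0}^T\frac{x^kM_k}{k!}.$$

We have $M_k\le8^{k+1}+(64(k+1)^2/m')^{k+1}$. The first term contributes at most $8e^{8x}$ to the sum. For the second, use $k+1\le2T$ and $(k+1)^{k+1}/k!\le(k+1)e^{k+1}$. Its contribution is at most

$$\sum_{k\ge0}(k+1)\left(\frac{128eT(1+x)}{m'}\right)^{k+1}\le\sum_{k\ge0}(k+1)4^{-k-1}<1.$$

By Lemma C.3, $\mathbb E|p_\eta(z)|^2\le9e^{8x}V$. As $\eta\to0$, we have $p_\eta(z)\to p(z)$ pointwise. Fatou's lemma finishes the proof. ∎

### C.3 Consequences of Accuracy

Let $\lambda_j$, for $j$ in a finite set $J$, be distinct numbers in $[1,\kappa]$. Let $m_j\ge4T$ be integers with sum $N-1$ and minimum $m_{\min}$.

In *experiment $j$*, draw a uniformly random orthogonal decomposition $\mathbb R^N=\bigoplus_iE_i$ with $\dim E_i=m_i+\mathbf 1_{i=j}$. Let $\Pi_i$ be the projectors and put $H=\sum_i\lambda_i\Pi_i$. Run the solver on $\gamma(\theta)=\frac12\theta^\top H\theta$.

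For the analysis we record more than the solver sees. We maintain subspaces $W_i\subset E_i$, initially zero, and write $W=\bigoplus_iW_i$. At each query, let $e$ be the normalized component of the query orthogonal to $W$. If that component is zero, choose a unit vector $e\in W^\perp$ by a fixed measurable rule. Record every $\Pi_ie$ and add it to $W_i$. The query now lies in $W$, on which $H$ is known, so the record determines the reply.

Almost surely each $W_i$ ends with dimension $T$. Draw a uniform unit vector $u\in E_j\cap W^\perp$, and set

$$H'=H-\lambda_juu^\top,\qquad p(z)=u^\top Z[H'+zuu^\top]u.$$

Let $\mathbb P_j$ be the law of $(\phi,\omega,\text{record},u,H')$. The polynomial $p$ has degree at most $T$ and is the same function of these data in every experiment.

**Lemma C.5.** There is a measure $\mathbb Q$ with $\mathbb Q\le\mathbb P_j$ for all $j$, such that for every $j$,

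$$\left|\int p(\lambda_j)\,d\mathbb Q-\frac1{\lambda_j}\right|\le\varepsilon\sqrt{\frac N{m_j}}+5\sqrt{\frac{|J|\,TV}{m_{\min}}}.$$

*Proof.* **The response in experiment $j$.** Here $p(\lambda_j)=u^\top Zu$, where $Z$ is the actual Jacobian. Put $d_j=m_j+1$, and let $\Pi'$ project onto $E_j\cap W^\perp$. By (4),

$$\mathbb E_j\,p(\lambda_j)^2\le\frac{\mathbb E_j\|\Pi'Z\|_F^2}{d_j-T}\le2V.\tag{8}$$

Given the run and $H$, the mean of $uu^\top$ is $\Pi'/(d_j-T)$. Moreover,

$$\left\|\frac{\Pi'}{d_j-T}-\frac{\Pi_j}{d_j}\right\|_F^2=\frac1{d_j-T}-\frac1{d_j}\le\frac{2T}{d_j^2}.$$

By (4) again, $\mathbb E_j\,p(\lambda_j)$ is within $\sqrt{2TV/d_j}$ of $\mathbb E_j\operatorname{tr}(\Pi_jZ)/d_j$.

Stein's identity applies for fixed $H$ and almost every seed, by (2). Since $\theta^*=H^{-1}\phi$, it gives

$$\mathbb E_j\operatorname{tr}(\Pi_jZ)=\mathbb E_j\langle\theta_T,\Pi_j\phi\rangle=\frac{d_j}{\lambda_j}+\mathbb E_j\langle\theta_T-\theta^*,\Pi_j\phi\rangle.$$

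The last term has absolute value at most $\varepsilon\sqrt{Nd_j}$. Therefore

$$\bigl|\mathbb E_j\,p(\lambda_j)-1/\lambda_j\bigr|\le\varepsilon\sqrt{N/m_j}+\sqrt{2TV/m_{\min}}.\tag{9}$$

**The experiments are close.** Condition on $\phi$, $\omega$ and the record after $t$ queries. Rotating the eigenspaces by an orthogonal map that fixes $W$ pointwise leaves the record unchanged. By induction, the spaces $E_i\cap W^\perp$ therefore form a uniformly random decomposition of $W^\perp$, with dimensions $m_i+\mathbf 1_{i=j}-t$.

It follows that the next squared lengths $\|\Pi_ie\|^2$ are distributed as $X_i/\sum_kX_k$, where the $X_i$ are independent chi-squared variables with these degrees of freedom. Given the lengths, the vectors $\Pi_ie$ are uniform among orthogonal families in $W^\perp$ that have those lengths and sum to $e$. This conditional law does not depend on $j$.

At the end, the line through $u$ and the remaining parts of the eigenspaces form a uniform decomposition of $W^\perp$, with dimensions 1 and $(m_i-T)_i$. This law also does not depend on $j$.

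So each $\mathbb P_j$ is the image of a product of chi-squared laws under one common Markov kernel. Two experiments differ in $2T$ factors, each by one degree of freedom.

Use the squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$. It is subadditive over products and does not increase under kernels. For $k\ge2$, its value between $\chi^2_k$ and $\chi^2_{k+1}$ is

$$2-\frac{2\,\Gamma(k/2+1/4)}{\sqrt{\Gamma(k/2)\,\Gamma(k/2+1/2)}}\le\frac1{4k},$$

because $(\log\Gamma)''(s)\le2/s$ for $s\ge1$. All the degrees of freedom are at least $m_{\min}/2$. Any two experiments thus have squared Hellinger distance at most $T/m_{\min}$.

Let $f_j$ be the densities of the $\mathbb P_j$ with respect to a common measure, and give $\mathbb Q$ the density $f=\min_jf_j$. Then

$$\int(\sqrt{f_j}-\sqrt f)^2\le\sum_i\int(\sqrt{f_j}-\sqrt{f_i})^2\le\frac{|J|\,T}{m_{\min}}.$$

Since $0\le f_j-f\le2\sqrt{f_j}(\sqrt{f_j}-\sqrt f)$, the Cauchy–Schwarz inequality and (8) give

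$$\left|\mathbb E_j\,p(\lambda_j)-\int p(\lambda_j)\,d\mathbb Q\right|\le2\sqrt{\frac{2|J|\,TV}{m_{\min}}}.$$

Adding (9) proves the lemma. ∎

### C.4 Proof of the Lower Bounds in Theorems 3.3 and 3.4

**Lemma C.6.** There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $\ell\ge1$ be real and $n$ an integer, with

$$\ell\le n\le c_1\min\{\ell\sqrt\kappa,\ \kappa\ell^2/T\},\qquad\varepsilon\le c_1e^{-5\ell},\qquad N\ge C_1n^3T.$$

Then

$$V\ge c_1\min\left\{\frac{e^{-10\ell}N}{n^3T},\ e^{2n/3}\right\}.$$

If $T\le n$, the second entry of the minimum can be omitted.

*Proof.* Take

$$J=\{0,\tfrac12,1,2,\dots,n\},\qquad\lambda_j=2+j^2/\ell^2,\qquad r=\lambda_n.$$

Then $r\le3n^2/\ell^2\le\kappa/4$. Since $\sum_{j\in J}(1+j)^{-4/3}<5$, we can choose integers $m_j\ge N(1+j)^{-4/3}/10$ with sum $N-1$. In particular, $m_{\min}\ge N/(26n^{4/3})\ge C_1nT/26$.

Apply Lemma C.4 to experiment $n$, conditionally on $H$, with $U=E_n\cap W^\perp$. On the circle $|z|=3r$, we have $x\le768Tr/\kappa\le n/16$ if $c_1$ is small. The dimension condition holds if $C_1$ is large. Hence $P(z)=\int p(z)\,d\mathbb Q$ is a well-defined polynomial of degree at most $T$, and

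$$\max_{|z|=3r}|P(z)|\le3e^{n/4}\sqrt V.\tag{10}$$

Define

$$\beta_j=\frac{(-1)^{n+1}\prod_{i\in J}\lambda_i}{\prod_{i\ne j}(\lambda_j-\lambda_i)}.$$

The divided difference of $1/z$ on these $n+2$ nodes is $(-1)^{n+1}/\prod_i\lambda_i$. Therefore

$$\sum_j\beta_j/\lambda_j=1.\tag{11}$$

To bound the coefficients, write

$$|\beta_j|=\frac{\ell^{-2}\prod_{i\in J}(2\ell^2+i^2)}{\prod_{i\ne j}|j^2-i^2|}.$$

The numerator is at most $C(n!)^2e^{5\ell}$, because $\prod_{i\ge1}(1+2\ell^2/i^2)=\sinh(\pi\sqrt2\ell)/(\pi\sqrt2\ell)$. The denominator is:

- $(n!)^2/4$ for $j=0$;
- at least $(n!)^2/(2\pi)$ for $j=\frac12$, by Wallis's product;
- $\frac12(j^2-\frac14)(n-j)!(n+j)!\ge\frac38j^2(n!)^2$ for integers $j\ge1$.

Thus $|\beta_j|\le Ce^{5\ell}(1+j)^{-2}$. Lemma C.5 now gives

$$\sum_j|\beta_j|\,\bigl|P(\lambda_j)-1/\lambda_j\bigr|\le Ce^{5\ell}\left(\varepsilon+\sqrt{n^3TV/N}\right).\tag{12}$$

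By the residue theorem, (10), and $r\le3n^2$,

$$\left|\sum_j\beta_jP(\lambda_j)\right|=\left|\frac1{2\pi\mathrm i}\oint_{|z|=3r}P(z)\prod_{j\in J}\frac{\lambda_j}{z-\lambda_j}\,dz\right|\le3r\,2^{-n-2}\cdot3e^{n/4}\sqrt V\le Ce^{-n/3}\sqrt V.$$

If $T\le n$, this sum is zero, since it is a multiple of a divided difference of $P$ of order $n+1$. Combining with (11) and (12), we obtain

$$1\le Ce^{5\ell}\varepsilon+Ce^{5\ell}\sqrt{n^3TV/N}+Ce^{-n/3}\sqrt V,$$

where the last term is absent if $T\le n$. For small $c_1$, the first term is at most $1/3$. One of the remaining terms is then at least $1/3$. ∎

**Lower bound in Theorem 3.3.** Suppose that depth $T$ suffices in every dimension, so that $N$ may be taken arbitrarily large. Put $\ell=\frac1{10}\log(1/\varepsilon)$. For small $\varepsilon_0$, we have $\ell\ge1$ and $\varepsilon\le c_1e^{-5\ell}$.

Let $n_0=\lfloor c_1\ell\sqrt\kappa\rfloor$, which is at least $\ell$ for large $\kappa_0$. If $T\le n_0$, then Lemma C.6 applies with $n=n_0$ and forces $V$ to grow with $N$. This is a contradiction, so $T\ge c_1\ell\sqrt\kappa$.

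Next let $n_1=\lceil\ell+\frac32\log(V/c_1)\rceil=O(\log(V/\varepsilon))$. Since $c_1e^{2n_1/3}>V$, the choice $n=n_1$ must violate the upper limit on $n$ in Lemma C.6. Using the bound on $T$ just proved,

$$n_1>c_1\min\{\ell\sqrt\kappa,\ \kappa\ell^2/T\}\ge c_1^2\kappa\ell^2/T.$$

Hence $T\ge c\kappa\log^2(1/\varepsilon)/\log(V/\varepsilon)$. Together, the two bounds on $T$ prove the theorem. ∎

**Proof of Theorem 3.4.** On the quadratic with $H=I$, Stein's identity gives $\mathbb E\operatorname{tr}Z\ge(1-\varepsilon)N$. With (4), this yields $V\ge(1-\varepsilon)^2\ge1/4$.

Take $\ell=1$ and $n=\min\{\lfloor c_1\kappa/T\rfloor,\lceil2\log N\rceil\}$. If $n=0$ or $N<C_1n^3T$, the minimum in the theorem is bounded by an absolute constant, and $V\ge1/4$ suffices.

Otherwise Lemma C.6 applies, because $T\ge\sqrt\kappa$. We have $n\le4\log N$. Also, $e^{2n/3}$ is at least $e^{c\kappa/T}$ or at least $N$, according to which term defines $n$. The theorem follows. ∎

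### C.5 Proof of Theorem 3.5

Take $\delta=c\varepsilon$ with $c$ small. The depth of Algorithm 2 is as claimed.

**Smoothness.** For compact $K\subset\mathbb R^N$, the set $\{(a,e):e\le4\sup_{\phi\in K}\varrho(a-\phi)\}$ has finite volume. Almost surely, all sums and products in the algorithm are therefore locally finite. After discarding a null set of seeds, Assumption 3.2 holds.

If $w_i>0$, then one point of the $i$-th process has level below 2 and all the others have level above 3. So $0\le w_i\le1$, and $\phi_i$ and $S_i$ are locally constant wherever $w_i>0$. Where $w_i=0$, nonnegativity gives $\nabla w_i=0$.

**Distribution at a fixed $\phi$.** Change variables from $(a,e)$ to $(y_a,t_a)$, where $y_a=(a-\phi)/\delta$. The levels then form a unit-rate Poisson process on $(0,\infty)$, with independent standard Gaussian marks $y_a$. Also, $\nabla t_a=-t_ay_a/\delta$.

Condition on $\phi$ and on all the levels. This fixes the weights. If $w_i>0$, then $\phi_i=\phi+\delta y_i$ with $y_i$ standard Gaussian. The vector $Y_i=\delta\nabla w_i$ is centered Gaussian with covariance $\sigma_i^2I$. Here $\sigma_i^2\le Ck_i$, where $k_i$ counts the levels at most 4 in the $i$-th process. Different indices $i$ are independent. Before conditioning, $k_i$ is Poisson with mean 4.

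The event $w_i=1$ has probability at least $e^{-4}$. By the Chernoff bound, the event $\mathcal G=\{W\ge b_0\}$ fails with probability at most $e^{-cb}$. Finally, Lemma C.1 gives

$$\|S_i-\theta^*(\phi_i)\|\le\delta(1+\|\phi_i\|)/\sqrt N.\tag{13}$$

**Accuracy.** On $\mathcal G$, the output is a convex combination of the $S_i$, with weights determined by the levels. By (13) and the Lipschitz property of $\theta^*$, this event contributes at most $C\delta^2N$ to the mean squared error. Off $\mathcal G$, the output is a convex combination of the $S_i$ and 0, and the contribution is at most $CNe^{-cb}$. The total is at most $\varepsilon^2N$.

**Stability.** Fix a unit vector $d$, and keep the conditioning above. For indices with $w_i>0$, put

$$X_i=\langle d,S_i\rangle-\mathbb E_y\langle d,\theta^*(\phi+\delta y)\rangle,$$

and put $X_i=0$ for the others. Gaussian concentration and (13) give

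$$\|X_i\|_{L^4}\le R:=C\delta\bigl(1+\|\phi\|/\sqrt N\bigr).$$

On $\mathcal G$, differentiating the output gives

$$Z^\top d=\frac1{\delta W}\sum_i(X_i-\bar X)Y_i,\qquad\bar X=\frac1W\sum_iw_iX_i.$$

This exact derivative has the form of a zeroth-order estimator: differences of function values multiply Gaussian directions.

Applying the Cauchy–Schwarz inequality in each direction gives $\|\mathbb EX_iY_i\|\le R\sigma_i$. By independence,

$$\mathbb E\Bigl\|\sum_iX_iY_i\Bigr\|^2\le R^2\Bigl(\sum_i\sigma_i\Bigr)^2+CR^2N\sum_i\sigma_i^2\le CR^2(b+N)\sum_i\sigma_i^2.$$

Since $\|\bar X\|_{L^4}\le R$, Hölder's inequality also gives $\mathbb E\|\bar X\sum_iY_i\|^2\le CR^2N\sum_i\sigma_i^2$. Now average over $\phi$ and the levels, whose law does not depend on $\phi$. We obtain

$$\mathbb E\bigl[\|d^\top Z\|^2\mathbf 1_{\mathcal G}\bigr]\le C(1+N/b).$$

On every event, the properties of $D$ give

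$$\|d^\top Z\|\le\frac Cb\,\max_{i:\,w_i>0}\|S_i\|\,\sum_i\|\nabla w_i\|.$$

The maximum has $L^8$ norm at most $Cb^{1/8}\sqrt N$, and the sum has $L^8$ norm at most $Cb\sqrt N/\delta$. By Hölder's inequality, the complement of $\mathcal G$ contributes at most $Ce^{-cb/2}b^{1/4}N^2/\delta^2$ to the second moment. This is at most 1 when $b\ge C\log(N/\varepsilon)$. ∎
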